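# Effect heredity and the cost of signature regression in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regression of a real response on the order-$m$ signature of a path with $d$ channels, few of which matter. A search through the signature or the log-signature takes about $d^m$ operations. We show that when the mean curves of the channels are in general position, the exponent of $d$ is the degree $q$ of the model in the log-signature, whatever the truncation order. The reason is a heredity theorem: for one such design with independent channels, and for all sparse log-signature linear models simultaneously, every channel that enters an interaction has a quantitatively nonzero linear main effect. We obtain an estimator that runs in time $nd^q$ and has risk $1/n$, up to logarithmic factors, without knowing the law of the paths. For $q=1$, independence can be replaced by conditions on the covariance. For $s$-sparse signature models the exponent is at most the largest $q$ with $q!\le s$. In the statistical query model the first exponent is exact, the second is exact to within one, and general position cannot be dropped.

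## 1. Introduction

In a regression with many predictors, interactions are expensive to find, since there are about $d^m$ interactions of order $m$ among $d$ variables. The usual remedy is the principle of effect heredity, which says that a variable entering an interaction also has a main effect. One can then screen the variables one at a time [4, 11, 15]. For scalar predictors this principle is an assumption that no choice of independent, nonconstant predictors guarantees: the product $(X^1-\mathbb EX^1)(X^2-\mathbb EX^2)$ has no main effect.

The same difficulty arises when each predictor is a curve. The signature linear model, introduced by Levin, Lyons and Ni [19] and developed statistically by Fermanian [13], describes interactions between curves by iterated integrals. Fermanian recommends it for paths with many channels, and identifies its $d^m$ coefficients as its main limitation. She suggests two ways forward, sparsity and the log-signature. The first has since been studied through the Lasso [5, 14, 16]. However, the Lasso is run on the whole dictionary, and the log-signature still has about $d^m/m$ coordinates. Kernel methods [3] avoid forming the signature but do not select channels, and the method of [24] computes coefficients that have been specified in advance.

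In this article we show that, for curves, heredity can be proved. We perturb arbitrary mean curves by a small random amount, once and for all. With high probability, the resulting design has the following properties.

- With independent channels, every active channel of every sparse log-signature linear model is correlated with the response. A version of this statement holds for dependent channels.
- With independent channels, models of degree $q$ in the log-signature are found by examining $q$ new channels at a time. So are signature models with fewer than $(q+1)!$ terms.
- A stepwise ridge regression attains the parametric rate in time $nd^q$, up to logarithmic factors. It needs no minimal signal strength and no irrepresentable condition, and the noise may be heteroscedastic.

The closest earlier work is the smoothed analysis of learning. Kalai and Teng [17], Cornacchia, Mikulincer and Mossel [9], and Chandrasekaran and Klivans [7] show that a random perturbation of the design creates low-order effects for a target fixed *before* the perturbation. Here the target may be chosen *after* it, as in a minimax problem. The centered product above shows that this order of quantifiers fails for ordinary polynomials. It succeeds here because iterated integrals do not commute and curves are infinite-dimensional. Another approach screens with the squared response [2, 12]. It requires more of the noise than the variance bound of [13], since it sees nothing when $Y=\pm1$.

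Section 2 introduces the notation, and Section 3 presents the models, the design and the estimator. The heredity theorem and the risk bound are in Section 4, and the computational lower bounds in Section 5. All proofs are given in Section 7.

## 2. Mathematical framework

### 2.1. Signatures and log-signatures

Fix $m\ge1$ and $d\ge3$, and write $[d]=\{1,\dots,d\}$. A path is a Lipschitz map $x:[0,1]\to\mathbb R^d$ with $x_0=0$. Its coordinates are called channels, and $\|x\|=\max_i\|\dot x^i\|_\infty$. We add the time coordinate $x^0_t=t$. For a word $w=i_1\cdots i_l$ in the letters $0,\dots,d$, let
$$S^w(x)=\int_{0<t_1<\dots<t_l<1}dx^{i_1}_{t_1}\cdots dx^{i_l}_{t_l}.$$
Let $\mathbb T$ be the algebra of noncommutative polynomials in $e_0,\dots,e_d$, truncated above order $m$. The signature is $S(x)=\sum_{|w|\le m}S^w(x)e_w\in\mathbb T$, and the log-signature is $\log S(x)$.

We use three classical facts [8], [23, Chapter 3]. First, $\log S(x)$ is a Lie element. Second, if $\zeta$ and $\zeta'$ are Lie elements, so is $\log(e^\zeta e^{\zeta'})$. Third, if $\zeta$ is a Lie element and $|w|+|w'|\le m$, the product of the coefficients of $w$ and $w'$ in $e^\zeta$ is the sum of the coefficients of their shuffles.

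Let $\mathcal S$ be the space of functions $f=\langle\beta,S(\cdot)\rangle$. The *pattern* of a word is obtained by erasing its zeros, and its *content* is the multiset of its nonzero letters. Grouping words by content gives $f=\sum_\nu f_\nu$. These *components* depend only on the function $f$, because they scale differently when the channels are rescaled. The degree of $f_\nu$ is $|\nu|$. We put
$$\|f\|_*=\sum_\nu\ \sup_{\|x\|\le1}|f_\nu(x)|.$$
A channel is *active* if it occurs in a nonzero component. For $J\subset[d]$, we denote by $f^J$ the sum of the components that involve only channels of $J$.

### 2.2. Main effects and interactions

For a random path $X$ we write $\|f\|_2^2=\mathbb Ef(X)^2$. If the channels are independent, the Hoeffding projections
$$\Pi_Af=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\,\mathbb E[f(X)\mid X^{A'}],\qquad A\subset[d],$$
are mutually orthogonal. The main effect of channel $i$ is $\Pi_{\{i\}}f$.

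**Example 1.** Let $X^1$ and $X^2$ be independent, and let $\mu^2=\mathbb EX^2$. Up to constants, the main effects of channel 1 in the product $S^{12}+S^{21}$ and in the area $S^{12}-S^{21}$ are respectively
$$\int_0^1\mu^2_1\,dX^1_t\qquad\text{and}\qquad\int_0^1(\mu^2_1-2\mu^2_t)\,dX^1_t .$$
The first is cancelled by a multiple of $S^1$. Words with pattern $1$ produce polynomial integrands, so they can cancel the second integrand only if $\mu^2$ is a polynomial.

## 3. Sparse signature models

### 3.1. Presentation of the models

**Definition 1.** For $1\le q\le m$, let $\mathcal L_q$ be the span of the products of at most $q$ coefficients of $\log S$ whose orders add up to at most $m$.

Expanding the logarithm and using shuffles shows that each $f\in\mathcal L_q$ can be written $\langle\beta,S\rangle$, where
$$\zeta\mapsto\langle\beta,e^\zeta\rangle\ \text{ is a polynomial of degree at most }q\text{ on Lie elements.}\tag{1}$$
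Each product in Definition 1 has a single content, so the components of $f$ also lie in $\mathcal L_q$. The space $\mathcal L_1$ is the log-signature linear model, and $\mathcal L_m=\mathcal S$ is the signature linear model.

**Definition 2.** Let $\mathcal L_q(k)$ be the set of $f\in\mathcal L_q$ with at most $k$ active channels. Let $\mathcal M_q(k)$ be the set of $f\in\mathcal S$ with at most $k$ active channels such that each component either lies in $\mathcal L_q$ or is a combination of words having fewer than $(q+1)!$ distinct patterns.

Thus $\mathcal M_q(k)$ contains $\mathcal L_q(k)$. If $s<(q+1)!$, then $\mathcal M_q(ms)$ contains every signature model with $s$ nonzero coefficients.

### 3.2. The design

We write $X=\mu+\xi$, where $\xi$ is centered and $\|\xi\|\le1$ almost surely. We bound each channel separately, since a bound on the Euclidean length, as in [13], would force most channels to be nearly constant for large $d$. The mean is
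$$\mu=\bar\mu+\rho G,\qquad\|\bar\mu\|\le1,\quad 0<\rho\le1,\tag{2}$$
where $G^1,\dots,G^d$ are independent integrated Brownian motions. The path $\bar\mu$ and the law of $\xi$ are fixed first. Then $G$ is drawn once and is shared by all observations. Expectations and covariances are taken with $\mu$ held fixed.

We need the fluctuations to explore smooth directions. A *polynomial of degree at most $a$* is a finite sum of terms $\int_{[0,1]^l}\varphi\,dx^{i_1}\cdots dx^{i_l}$, with $l\le a$ and $\varphi$ bounded and measurable. Put $\nabla_hP(x)=P(x+h)-P(x)$, so that $a$ differences turn such a polynomial into a constant. Let $\mathcal D$ be the set of paths $h$ carried by a single channel with $\dot h\in C_c^\infty(0,1)$. Fix $r\ge2$ and $\kappa\ge1$, and put $\|h\|_{(r)}=\max_{1\le l\le r}\|h^{(l)}\|_\infty$.

$(N_a)$ For every polynomial $P$ of degree at most $a$ in at most $k$ channels, and all $h_1,\dots,h_a\in\mathcal D$,
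$$|\nabla_{h_1}\cdots\nabla_{h_a}P|\le\kappa\,\operatorname{Var}(P(\xi))^{1/2}\prod_{l}\|h_l\|_{(r)} .$$

We work under one of two assumptions, the first of which implies the second.

$(H_{\rm ind})$ The channels of $\xi$ are independent, and $(N_1),\dots,(N_m)$ hold.

$(H_{\rm cov})$ Condition $(N_1)$ holds, and $\operatorname{Cov}(\xi_t)\preceq\kappa I_d$ for every $t$.

Condition $(N_1)$ plays the role of the usual polynomial lower bound on covariance eigenvalues. Note that $(H_{\rm cov})$ concerns only the covariance of $\xi$.

**Example 2.** Let $\dot\xi^i_t=\frac12\sum_{j\ge0}(1+j)^{-2}U_{ij}\cos(\pi jt)$, with $U_{ij}$ independent and uniform on $[-1,1]$. Then $(H_{\rm ind})$ holds with $r=3$ and $\kappa$ depending only on $m$. Indeed, the conditional expectation of $P(\xi)$ given finitely many modes is an ordinary polynomial, whose part of degree $a$ is that of $P$ restricted to these modes. By a Legendre expansion, its variance dominates a constant times the sum of the squared coefficients of degree $a$. The coordinates of $h\in\mathcal D$ have $\ell^2$ norm $O(\|h\|_{(3)})$. Apply the Cauchy–Schwarz inequality and let the number of modes grow. By conditioning, $(N_a)$ persists when any independent bounded process is added to $\xi$, which gives dependent examples after rescaling.

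Throughout, we set
$$L=2k\kappa\rho^{-1}\log d,\qquad R=2+\sqrt{2\log(4d^2)} .$$
Unless stated otherwise, $C$ denotes a constant that depends only on $m$ and $r$ and may change between occurrences. Since $L\ge2$, both $R$ and constant factors are absorbed in $L^C$.

### 3.3. The estimator

Let $p$ be a grid size. Under $(H_{\rm ind})$, a *test* on a nonempty set $A$ is a variable
$$Z=\prod_{i\in A}\big(M_i(X)-\mathbb EM_i(X)\big),$$
where $M_i$ is a nonconstant monomial in $X^i_{1/p},X^i_{2/p},\dots,X^i_1$ and the total degree is at most $m$. Under $(H_{\rm cov})$ we take $q=1$ and use only the tests $X^i_{b/p}-\mu^i_{b/p}$. A test is *admissible for $J$* if $1\le|A\setminus J|\le q$.

The centering need not be known. If $T$ is a function of $(X,Y)$ and $X'$ is an independent copy of $X$, then $T\prod_{i\in A}(M_i(X)-M_i(X'))$ has mean $\mathbb E[TZ]$. We estimate this mean from pairs of observations by a median of means.

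Split the $n$ independent observations into $2k+1$ blocks of size $n'=\lfloor n/(2k+1)\rfloor$, and let $\widehat{\mathbb E}$ denote a block average. Starting from $J=\emptyset$, perform the following round $k$ times.

1. Let $\Phi\in\mathbb R^D$ be the signature of time and the channels in $J$. On a new block, compute the ridge regression
$$\widehat f=\Phi^\top\widehat\Sigma^{-1}\widehat{\mathbb E}[\Phi Y],\qquad\widehat\Sigma=\widehat{\mathbb E}[\Phi\Phi^\top]+\lambda I,\qquad\lambda=\frac{32DR^{2m}\log(Dn)}{n'} .$$
2. Take the residual $Y-\widehat f(X)$ as a *probe*. Under $(H_{\rm cov})$, also take as probes the coordinates of $W=\widehat\Sigma^{-1/2}\Phi$ and the values $X^j_{b/p}$, $j\in J$.
3. On a new block, estimate $\mathbb E[TZ]$ for each probe $T$ and each admissible test $Z$. For each probe, retain the $M\times(\text{number of probes})$ tests with the largest absolute estimates. Add all their channels to $J$.

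The output $\widehat f$ is given by step 1 on the last block. If $n/\log n<n_0$, the output is $0$. The parameters $p$, $M$ and $n_0$ will be fixed powers of $L$, rounded to integers.

## 4. Performance bounds

Our main result says that whatever part of a model is missed by a set $J$ can be seen from few channels outside $J$.

**Theorem 1.** *There is $\tau=L^{-C}$ such that, in each of the following cases, with probability at least $1-1/d$ over $G$, one has $\|\mu\|+1\le R$ and the stated property holds.*

(i) *Assume $(H_{\rm ind})$. For all $f\in\mathcal M_q(k)$ and all $J$ with $f\ne f^J$, there is a set $A$ of active channels such that $1\le|A\setminus J|\le q$ and*
$$\|\Pi_Af\|_2\ge\tau\|f-f^J\|_* .$$

(ii) *Assume $(H_{\rm cov})$. For all $f\in\mathcal L_1(k)$ and all $J$ with $f\ne f^J$, there is an active channel $i\notin J$ such that*
$$\sup_t\big|\operatorname{Cov}\big((f-f^J)(X),X^i_t\big)\big|\ge\tau\|f-f^J\|_*\quad\text{or}\quad\max_{j\in J}\sup_{t,t'}|\operatorname{Cov}(X^j_{t'},X^i_t)|\ge\tau .$$

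Taking $J=[d]\setminus\{i\}$ in (ii) and using independence gives the heredity principle.

**Corollary 1.** *Assume $(H_{\rm ind})$. With probability at least $1-1/d$ over $G$, whenever $\mathbb E[Y|X]=f(X)$ with $f\in\mathcal L_1(k)$, every channel $i$ satisfies*
$$\sup_t|\operatorname{Cov}(Y,X^i_t)|\ge L^{-C}\,\|f-f^{[d]\setminus\{i\}}\|_* ,$$
*and the left side vanishes if $i$ is inactive.*

The cross-covariance function, on which the classical functional linear model is built, therefore finds all the channels of a log-signature model of any order.

We now turn to the estimator. The regression function $f^*(X)=\mathbb E[Y|X]$ need not belong to the model.

**Theorem 2.** *Under $(H_{\rm ind})$, let $\mathcal M=\mathcal M_q(k)$. Under $(H_{\rm cov})$, let $\mathcal M=\mathcal L_1(k)$ and $q=1$, and allow $C$ to depend also on $k$. The parameters can be chosen so that, for every $\mu$ in the corresponding event of Theorem 1, every $n\ge2$ and every conditional law of $Y$ with $\mathbb E[Y^2|X]\le K_Y^2$,*
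$$\mathbb E\|\widehat f-f^*\|_2^2\le L^C\Big(\inf_{f\in\mathcal M}\|f-f^*\|_2^2+K_Y^2\,\frac{\log n}{n}\Big).$$
*The estimator takes at most $L^Cnd^q$ operations, where evaluating one value or one signature coefficient of an observed path counts as one operation.*

Let us comment on the role of each parameter.

- For fixed $k,\kappa,\rho$, the dimension enters the risk only through a power of $\log d$. In a well-specified model the bound is optimal up to the factor $L^C\log n$, since estimating a constant already costs $K_Y^2/n$.
- The order $m$ affects the power of $L$ and not that of $d$. An upper bound on the true order suffices.
- With independent channels, the dependence on $k$, $\kappa$ and $1/\rho$ is polynomial. These may all be $d^{o(1)}$ without changing the exponent of $d$.
- Small values of $q$ cover much of the signature. By the Poincaré–Birkhoff–Witt theorem [23], among the $m!$ dimensions spanned by the words in $m$ given distinct channels, the dimension of the part in $\mathcal L_q$ is the number of permutations with at most $q$ cycles. For $q\ge2\log m$, this is a fraction tending to one.

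## 5. Computational aspects

We examine optimality in the statistical query model [18]. An algorithm adaptively submits functions $\phi(X,Y)\in[-1,1]$ and receives their expectations up to a tolerance $\varepsilon$. We say that it *solves* a class if, whenever $|Y|\le1$ and $f^*$ is in the class, and for all valid answers, it returns with probability at least $1/2$ a function $\widehat f$ with $\|\widehat f-f^*\|_2\le L^{-C_0}$. Here $C_0$ is a sufficiently large constant depending on $m$ and $r$.

**Theorem 3.** *Assume $(H_{\rm ind})$ and $q\le\min(k,m)$.*

(i) *On the event of Theorem 1(i), $\mathcal M_q(k)$ is solved by $L^Cd^q$ queries of tolerance $L^{-C}$.*

(ii) *For every $\mu$, at least $\varepsilon^2\big(\frac12\binom dq-1\big)$ queries are needed to solve the class of products $\prod_{i\in A}(x^i_1-\mu^i_1)$, $|A|=q$. These belong to $\mathcal L_q(k)$, have at most $q!$ patterns per component, and have at most $(q+1)!$ nonzero coefficients.*

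(iii) *Suppose, in place of (2), that $\mu^1,\dots,\mu^d$ span a space of dimension less than $k_0$, where $mk_0\le k$. Then solving $\mathcal L_1(k)$ requires at least $\varepsilon^2\big(\frac12\binom{\lfloor d/k_0\rfloor}m-1\big)$ queries.*

Fix $k,\kappa,\rho$, with $k$ large enough, and allow tolerances $d^{-o(1)}$. For $q!\le s<(q+1)!$, Theorem 3 gives the following exponents of $d$.

| Model | Mean curves | Exponent |
|---|---|---|
| Degree $q$ in the log-signature | as in (2) | $q$ |
| At most $s$ patterns per component | as in (2) | $q$ |
| At most $s$ signature coefficients | as in (2) | between $q-1$ and $q$ |
| Linear in the log-signature | in a fixed finite-dimensional space | $m$ |

The last line includes centered designs. It also shows that heredity is lost if the mean curves are assumed to have a fixed finite basis expansion.

## 6. Conclusion and perspectives

We have shown that both remedies suggested in [13] remove the cost $d^m$ when the mean curves are in general position, and we have identified what replaces $m$ in the exponent. Log-signature coordinates are distinguished by the fact that their interactions cannot hide from linear screening.

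Several limitations remain. The powers of $L$ are large and have not been optimized, and we have not tested the estimator numerically. For dependent channels we treat only $q=1$, with a power of $L$ that depends on $k$. The lower bounds concern statistical queries. Outside this model, fast matrix multiplication lowers the exponent of related parity problems by a constant factor [26].

## 7. Proofs

We use three elementary facts.

**(F1)** $|f(x)|\le\|f\|_*\max(1,\|x\|)^m$.

**(F2)** Each component $f_\nu$ has a representation by words of content $\nu$ with $\sum_w|\beta_w|\le C\|f_\nu\|_*$. Indeed, there are finitely many contents up to relabelling, and each gives a finite-dimensional space.

**(F3)** Single out one integrator $x^i$ in an iterated integral, and let $H$ be the product of the Lipschitz constants of the others. The integral equals $\int x^i\,d\pi$ for a signed measure $\pi$ of mass at most $3H$. Indeed, it equals $\int\varphi\,dx^i$, where $\varphi(t)$ is the product of an iterated integral on $[0,t]$ and one on $[t,1]$. Then $|\varphi|\le H$ and $|\dot\varphi|\le2H$, and we integrate by parts.

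### Proof of Theorem 1

We first construct many small perturbations that each isolate the same coefficient of the model. We then show that a random mean is overwhelmingly unlikely to miss them all. This is in the spirit of Norris's proof of Hörmander's theorem [22], but uses no stochastic calculus.

Put $y_{i,0}=e_i$ and $y_{i,b+1}=[e_0,y_{i,b}]$, so that $y_{i,m}=0$. We call $y_{i,b}$, $b<m$, a *symbol* of channel $i$. Let $S_t$ be the signature on $[0,t]$ and $\widetilde S_t=S_te^{-te_0}$. From $dS_t=S_t\sum_{i\ge0}e_i\,dx^i_t$ we get
$$d\widetilde S_t=\widetilde S_t\sum_{i\ge1}\sum_{b<m}\frac{t^b}{b!}\,y_{i,b}\,dx^i_t,\qquad\widetilde S_0=1.\tag{3}$$
For $f=\langle\beta,S\rangle$, put $\gamma(\cdot)=\langle\beta,\cdot\;e^{e_0}\rangle$, so that $f=\gamma(\widetilde S_1)$. A *bracket* is an expression $[\cdots[[y_1,y_2],y_3],\dots,y_l]$ with $l\ge1$, whose *entries* $y_1,\dots,y_l$ are symbols.

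**Lemma 1.** *Let $B_1,\dots,B_a$ be brackets with $j\le m$ entries in all, numbered $l=1,\dots,j$, and let $N\ge2$. There exist $h_{l,u}\in\mathcal D$, $1\le u\le N$, carried by the channel of entry $l$ and satisfying $\|h_{l,u}\|_{(r)}\le N^C$, with the following property. If $v_l=\sum_uz_{l,u}h_{l,u}$ with real $z_{l,u}$, and $f\in\mathcal S$ has degree at most $j$, then*
$$\nabla_{v_1}\cdots\nabla_{v_j}f=\gamma(B_1\cdots B_a)\prod_{\alpha=1}^a\ \sum_{u=1}^N\ \prod_{l\in B_\alpha}z_{l,u}.\tag{4}$$

*Proof.* The left side is the coefficient of $\epsilon_1\cdots\epsilon_j$ in $f(\sum_l\epsilon_lv_l)$. We may therefore compute modulo all $\epsilon_l^2$, as in Milnor's work on link groups [21].

Suppose that on an interval $[t_0,t_0+\delta]$ only channel $i$ moves, with velocity $\epsilon_lz\phi(t)$. By (3), this interval multiplies $\widetilde S$ on the right by
$$1+\epsilon_lz\sum_{b<m}y_{i,b}\int\frac{t^b}{b!}\phi(t)\,dt .$$
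Fix $\psi_0,\dots,\psi_{m-1}\in C_c^\infty(0,1)$ with $\int t^{c'}\psi_c\,dt=\mathbf 1_{c=c'}$ for $c,c'<m$. For a given $b$, take
$$\phi(t)=\pm\sum_{c<m}a_c\,\delta^{-c-1}\psi_c\Big(\frac{t-t_0}\delta\Big),\qquad a_c=\frac{d^b}{dt^b}(t-t_0)^c\Big|_{t=0}.$$
Then $\int\phi Q=\pm Q^{(b)}(0)$ for every polynomial $Q$ of degree less than $m$. The factor is therefore $1\pm\epsilon_lzy_{i,b}$, and we call it *elementary*. The first $r-1$ derivatives of $\phi$, and $\phi$ itself, are bounded by $C\delta^{-m-r}$.

The inverse of an elementary factor is elementary. For scalars with $\epsilon^2=\epsilon'^2=0$ and $U,V\in\mathbb T$,
$$(1+\epsilon U)(1+\epsilon'V)(1-\epsilon U)(1-\epsilon'V)=1+\epsilon\epsilon'[U,V].$$
By induction, $1+\big(\prod_{l\in B_\alpha}\epsilon_lz_{l,u}\big)B_\alpha$ is a product of at most $4^m$ elementary factors, with an order and signs that do not depend on $z$.

Place these factors on consecutive intervals of length $\delta=1/(m4^mN)$, taking the pairs $(\alpha,u)$ in lexicographic order. Let $\dot h_{l,u}$ be the sum of the functions $\phi$ used for entry $l$ in copy $u$. Then
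$$\widetilde S_1=\prod_{\alpha=1}^a\Big(1+\sum_u\Big(\prod_{l\in B_\alpha}\epsilon_lz_{l,u}\Big)B_\alpha\Big),$$
and (4) follows. ∎

If the channels of the entries form the multiset $\nu$, then $\gamma(B_1\cdots B_a)$ involves only words of content $\nu$. By (4), it is a linear function of $f_\nu$ that does not depend on the representation.

We say that a set $A$ *detects* $\gamma$ if $\gamma(B_1\cdots B_a)\ne0$ for some brackets that each have an entry in a channel of $A$. The next lemma is a noncommutative counterpart of the fact that shifted sparse polynomials have monomials in few variables [1].

**Lemma 2.** *Let $g\ne0$ consist of a single component, of content $\nu\ne\emptyset$.*

(i) *If $g\in\mathcal L_q$, then $\gamma(B_1\cdots B_a)\ne0$ for some brackets with $a\le q$.*

(ii) *If $g$ has fewer than $(q+1)!$ patterns, then a set of at most $q$ channels detects $\gamma$.*

*In both cases the brackets can be chosen so that $|\gamma(B_1\cdots B_a)|\ge\|g\|_*/C$.*

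*Proof.* (i) The brackets span the Lie algebra $\mathfrak n$ generated by the symbols. It is stable under $[e_0,\cdot]$, so the Lie elements form the space $\mathbb Re_0\oplus\mathfrak n$. By (1), we may assume that $P(\zeta)=\langle\beta,e^{e_0+\zeta}\rangle$ has degree at most $q$ on $\mathfrak n$. It is nonzero because $\log S(x)\in e_0+\mathfrak n$.

The element $\zeta'=\log(e^{e_0+\zeta}e^{-e_0})$ belongs to $\mathfrak n$, is polynomial in $\zeta$, and vanishes at $\zeta=0$. Moreover,
$$P(\zeta)=\sum_a\gamma(\zeta'^{\,a})/a!,\qquad\gamma(1)=0 .$$
If $\gamma$ vanished on all products of at most $q$ brackets, we would have $P(\zeta)=O(|\zeta|^{q+1})$ near $0$. This forces $P=0$, a contradiction.

(ii) Regard $\gamma$ as a linear form on formal words of length $|\nu|$ in the symbols. It is nonzero by (3). It vanishes on a word unless the sequence of its channels is a pattern of $g$. It suffices to prove the following claim: a nonzero form on words of fixed length, detected by no set of fewer than $\ell$ channels, involves at least $\ell!$ channel sequences.

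We argue by induction, the case $\ell=0$ being trivial. Let $\ell\ge1$. The length is positive, since otherwise the empty set would detect the form through the empty product. Let $F$ be the set of first channels of the words on which $\gamma\ne0$.

We first show, by Lazard elimination [23], that $F$ detects $\gamma$. Every word is a combination of terms $wB_1\cdots B_a$, where $w$ has no symbol in $F$ and each bracket has its first entry in $F$. To see this, multiply such a term on the right by a symbol $y$. If its channel is in $F$, it forms a new bracket. Otherwise use
$$B_1\cdots B_ay=yB_1\cdots B_a+\sum_\alpha B_1\cdots[B_\alpha,y]\cdots B_a .$$
The form $\gamma$ vanishes on the terms in which $w$ is nonempty. Hence $F$ detects $\gamma$, and $|F|\ge\ell$.

For each $i\in F$, choose a symbol $y$ of channel $i$ with $\gamma(y\,\cdot)\ne0$. If $A$ detects $\gamma(y\,\cdot)$, then $A\cup\{i\}$ detects $\gamma$, so $|A|\ge\ell-1$. By induction, at least $(\ell-1)!$ channel sequences begin with $i$. Summing over $F$ proves the claim.

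Finally, up to relabelling, the components under consideration form a finite union of finite-dimensional spaces. On each of them, the maximum of $|\gamma(B_1\cdots B_a)|$ over the finitely many permitted products is a norm. The last assertion follows from the equivalence of norms. ∎

Fix sets $J\subsetneq K\subset[d]$ with $|K|\le k$. Let $\mathcal C$ be the set of functions of the class ($\mathcal M_q(k)$ or $\mathcal L_1(k)$) whose active channels are in $K$ and whose nonzero components all meet $K\setminus J$. In cases (i) and (ii) of the theorem respectively, define the seminorms
$$\mathcal N_\mu(g)=\max_{A\subset K,\ 1\le|A\setminus J|\le q}\|\Pi_Ag\|_2,\qquad\mathcal N_\mu(g)=\max_{i\in K\setminus J}\sup_t|\operatorname{Cov}(g(\mu+\xi),\xi^i_t)| .$$
Let $\chi$ be the supremum of $|\operatorname{Cov}(\xi^j_{t'},\xi^i_t)|$ over $j\in J$, $i\in K\setminus J$ and $t,t'$, with $\chi=0$ if $J$ is empty. It does not depend on $\mu$, and it is zero in case (i).

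**Lemma 3.** *For integers $N\ge L$, there is $\tau_0=N^{-C}$ with the following property. Suppose that $\chi\le\tau_0$. If $g\in\mathcal C$ has degree at most $j$, and $g_{=j}$ is its part of degree $j$, then*
$$\mathbb P_G\big(\mathcal N_\mu(g)<\tau_0\|g_{=j}\|_*\big)\le Ce^{-N/C}.$$

*Proof.* We may assume that $\|g_{=j}\|_*=1$. Some component of degree $j$ has norm at least $k^{-m}$. Take brackets for it from Lemma 2, so that $|\gamma(B_1\cdots B_a)|\ge N^{-C}$.

Mark one entry in each bracket, using at most $q$ channels in all. If all marked channels are in $J$, choose an entry with channel outside $J$, which exists because $g\in\mathcal C$, and move the mark of its bracket there. The set $A$ of marked channels now satisfies $1\le|A\setminus J|\le q$. In case (ii) we have $a=1$. Let $I$ be the set of the $j-a$ unmarked entries, and take the paths $h_{l,u}$ of Lemma 1.

*Decoupling.* The Cameron–Martin norm of $h\in\mathcal D$ for $G$ is $\|\ddot h\|_{L^2}$. Choose $\theta=N^{-C}$ so that $\theta^2\sum_{l,u}\|\ddot h_{l,u}\|_{L^2}^2\le\rho^2$. Splitting the projection of $\rho G$ on the span of these paths, we can write
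$$\mu=\mu'+\theta\sum_{l\in I}\sum_u\Gamma_{l,u}h_{l,u}$$
in law, where the $\Gamma_{l,u}$ are independent standard Gaussian variables, independent of $\mu'$.

Take two independent copies $\Gamma^0_l,\Gamma^1_l$ of each vector $\Gamma_l=(\Gamma_{l,u})_u$. For $\omega\in\{0,1\}^I$, let $\mu_\omega$ be built from $\mu'$ and the vectors $\Gamma_l^{\omega_l}$. Applying the Cauchy–Schwarz inequality once for each $l$, as in [10], gives for every measurable set $\mathcal E$
$$\mathbb P(\mu\in\mathcal E)^{2^{|I|}}\le\mathbb P(\mu_\omega\in\mathcal E\text{ for all }\omega).\tag{5}$$
Put $v_l=\theta\sum_u(\Gamma^1_{l,u}-\Gamma^0_{l,u})h_{l,u}$ and
$$U(x)=\sum_\omega(-1)^{|I|-|\omega|}g(\mu_\omega+x)=\Big(\prod_{l\in I}\nabla_{v_l}\Big)g\,(\mu_{(0,\dots,0)}+x).$$
This is a polynomial of degree at most $a$.

Except on an event of probability $Ce^{-N/C}$, all the differences $|\Gamma^1_{l,u}-\Gamma^0_{l,u}|$ are at most $N$, and for some $u$ they are at least $1$ for every $l\in I$. Suppose that this holds. Let $h_1,\dots,h_a$ be the paths $h_{l,u}$ for this $u$ and the marked entries. By (4),
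$$|\nabla_{h_1}\cdots\nabla_{h_a}U|\ge|\gamma(B_1\cdots B_a)|\,\theta^{|I|}\ge N^{-C}.\tag{6}$$
By (5), it remains to deduce that $\mathcal N_{\mu_\omega}(g)\ge N^{-C}$ for some $\omega$.

*Case (i).* The projection of $U(\xi)$ on $A$ is $Q(\xi)$, where
$$Q(x)=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\,\mathbb E\,U(x^{A'},\xi^{K\setminus A'})$$
is a polynomial of degree at most $a$. A term with $A'\ne A$ omits the channel of some $h_\alpha$, so $Q$ has the same mixed difference (6) as $U$. Condition $(N_a)$ gives $\|Q(\xi)\|_2\ge N^{-C}$. The triangle inequality over the at most $2^m$ values of $\omega$ concludes this case.

*Case (ii).* Here $U$ is affine, with linear part $x\mapsto\nabla_x\prod_{l\in I}\nabla_{v_l}\,g_{=j}$. Since $\|v_l\|\le N^C$, (F2) and (F3) express this part as $\sum_{i\in K}\int x^i\,d\pi_i$, with total mass at most $H=N^C$. Let $U'$ and $U''$ be the sums over $J$ and $K\setminus J$, evaluated at $\xi$.

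The marked channel is outside $J$. Hence (6) and $(N_1)$ give
$$N^{-C}\le\operatorname{Var}U''=\operatorname{Cov}(U(\xi),U'')-\operatorname{Cov}(U',U'')\le H\sum_\omega\mathcal N_{\mu_\omega}(g)+H^2\chi .$$
For a large enough exponent in $\tau_0$, the last term is at most half of the left side. This concludes the second case. ∎

*End of the proof of Theorem 1.* By the reflection principle, $\|\mu\|+1\le R$ with probability at least $1-1/(2d)$. On this event, (F1) gives $\mathcal N_\mu(g)\le R^m\|g\|_*$ for all $g$. Define $\tau$ by
$$2\tau=m^{-1}(1+R^m/\tau_0)^{-m}.$$
For each pair $(K,J)$ with $\chi\le\tau_0$, choose a net of radius $\tau/R^m$ in $\{g\in\mathcal C:\|g\|_*=1\}$. It can be taken with at most $(3R^m/\tau)^{(k+2)^m}$ points.

Apply Lemma 3 to each truncation $g_{\le j}$ of each net point. These truncations belong to $\mathcal C$. The total probability of failure is at most
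$$(2d+1)^k\,m\,(3R^m/\tau)^{(k+2)^m}\,Ce^{-N/C}.$$
Since $\log(R^m/\tau)\le C\log N$, this is at most $1/(2d)$ when $N$ is a large enough fixed power of $L$. Then $\tau\ge L^{-C}$.

Outside the failure events, each net point satisfies
$$\tau_0\|g_{=j}\|_*\le\mathcal N_\mu(g_{\le j})\le\mathcal N_\mu(g)+R^m\|g_{>j}\|_*,\qquad1\le j\le m .$$
Descending induction on $j$ gives $1\le m(1+R^m/\tau_0)^m\mathcal N_\mu(g)$, that is, $\mathcal N_\mu(g)\ge2\tau$. By approximation and homogeneity, $\mathcal N_\mu(g)\ge\tau\|g\|_*$ on all of $\mathcal C$.

Given $f$ and $J$, let $K$ be the set of active channels, and apply this to the pair $(K,J\cap K)$ and to $g=f-f^J$. In case (i), $\Pi_Ag=\Pi_Af$ because $A\not\subset J$. In case (ii), a pair with $\chi>\tau_0\ge\tau$ gives the second alternative. ∎

### Proof of Theorem 2

Fix $\mu$ in the event of Theorem 1, so that $\|X\|\le R$. Taking $J=\emptyset$ there, and bounding the constant component by (F1), we get
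$$\|f\|_*\le L^C\|f\|_2\qquad(f\in\mathcal M).\tag{7}$$
We next transfer Theorem 1 to the tests.

**Lemma 4.** *One can choose $p$, $V$ and $1/\tau_1$ at most $L^C$, with $C$ independent of $k$, so that the following hold.*

(a) *For every $g$, $\sum_Z\mathbb E[g(X)Z]^2\le V\|g\|_2^2$, the sum being over all tests.*

(b) *Let $f\in\mathcal M$ and $g=f-f^J\ne0$. Some test $Z$ on active channels, admissible for $J$, satisfies $|\mathbb E[g(X)Z]|\ge\tau_1\|g\|_*$ or, under $(H_{\rm cov})$ only, $|\mathbb E[X^j_{b/p}Z]|\ge\tau_1$ for some $j\in J$ and some $b$.*

*Proof.* Under $(H_{\rm cov})$, the bound on $\operatorname{Cov}(\xi_t)$ gives (a) with $V=p\kappa$. The two covariances in Theorem 1(ii) are Lipschitz in time, with constants $R^m\|g\|_*$ and $1$. Taking $p\ge4R^m/\tau$ gives (b).

Under $(H_{\rm ind})$, a test on $A$ lies in the range of $\Pi_A$ and is bounded by $(2R)^m$. There are at most $(mp+1)^m$ tests on $A$, so (a) follows from orthogonality.

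For (b), let $g_p(X)$ be the value of $g$ at the linear interpolation of $X$ on the grid. Replacing the integrators one at a time and using (F2) and (F3), we find
$$|g(X)-g_p(X)|\le CR^m\|g\|_*/p .$$
Moreover, $g_p$ is a polynomial of degree at most $m$ in the grid values, whose coefficients have absolute sum at most $C(2p)^m\|g\|_*$. The projection $\Pi_A$ of a monomial is a test on $A$ times a number bounded by $R^m$.

Take $A$ from Theorem 1(i), and $p\ge2CR^m/\tau$. Then
$$\tfrac12\tau^2\|g\|_*^2\le\tfrac12\|\Pi_Ag\|_2^2\le\mathbb E[g(X)\,\Pi_Ag_p]\le C(2pR)^m\|g\|_*\max_{Z\text{ on }A}|\mathbb E[g(X)Z]| ,$$
which proves (b). ∎

Take $M=L^C\ge V(54R^m/\tau_1)^2$. Under $(H_{\rm ind})$ we always have $|J|\le kmM$. Under $(H_{\rm cov})$, a round adds at most $M(1+D+p|J|)^2$ channels, where $D\le(|J|+2)^m$. In both cases $|J|,D\le L^C$, with the dependence of $C$ stated in the theorem. There are then at most $L^Cd^q$ pairs formed by a probe and an admissible test, which gives the running time.

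The procedure commutes with rescaling $Y$, so we take $K_Y=1$. The bound is trivial if $n/\log n<n_0$, so we assume the opposite. Fix $f\in\mathcal M$ and put $\delta=\|f-f^*\|_2$. Since $0\in\mathcal M$, we may assume that $\delta\le1$, and then $\|f\|_*\le L^C$ by (7). For the current set $J$, put
$$g=f-f^J,\qquad\Delta=\|g\|_* .$$
Note that $\Delta$ does not increase from one round to the next.

**Lemma 5.** *Conditionally on the earlier blocks, step 1 gives $\widehat f-f^J=\vartheta^\top W$ with $|\vartheta|\le R^m\Delta+\eta$, where $\eta\ge\delta$ and $\mathbb E\eta^2\le L^C(\delta^2+\log n/n)$. On an event $\Omega$ of probability at least $1-n^{-2}$,*
$$\mathbb E_X[WW^\top]\preceq2I,\qquad\|\widehat f-f^*\|_2\le3(R^m\Delta+\eta).\tag{8}$$
*Moreover, $\mathbb E\|\widehat f-f^*\|_2^2\le L^C(\Delta^2+\delta^2+\log n/n)$.*

*Proof.* By (F2), write $f^J=\beta^\top\Phi$ with $|\beta|\le L^C$. Then
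$$\vartheta=\widehat\Sigma^{-1/2}\big(\widehat{\mathbb E}[\Phi(Y-f^J)]-\lambda\beta\big).$$
For any function $\varphi$, we have $|\widehat\Sigma^{-1/2}\widehat{\mathbb E}[\Phi\varphi]|^2\le\widehat{\mathbb E}\varphi^2$. We may therefore take
$$\eta=\delta+\big(\widehat{\mathbb E}(f^*-f)^2\big)^{1/2}+\big|\widehat\Sigma^{-1/2}\widehat{\mathbb E}[\Phi(Y-f^*)]\big|+\sqrt\lambda\,|\beta| .$$
Given the covariates, the third term has second moment at most $D/n'$. This gives the bound on $\mathbb E\eta^2$. It also shows that the second moment of $\eta$ given the covariates is at most $L^C$.

Let $\Sigma=\mathbb E[\Phi\Phi^\top]$ and $\Omega=\{\Sigma\preceq2\widehat\Sigma\}$. We have $|\Phi|^2\le DR^{2m}$, so $\Omega$ always holds if $\lambda\ge DR^{2m}$. Otherwise, the matrix
$$(\Sigma+\lambda I)^{-1/2}(\Phi\Phi^\top+\lambda I)(\Sigma+\lambda I)^{-1/2}$$
is positive semidefinite, with mean $I$ and norm at most $H=2DR^{2m}/\lambda$. The matrix Chernoff bound [25] states that an average of $n'$ independent copies has an eigenvalue below $1/2$ with probability at most $De^{-n'/(8H)}$. This is at most $n^{-2}$. The bounds (8) follow on $\Omega$.

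Outside $\Omega$ we still have $\Sigma\preceq n\widehat\Sigma$, and hence $\|\widehat f-f^*\|_2^2\le4n(R^m\Delta+\eta)^2$. Since $\Omega$ depends only on the covariates, its complement contributes at most $L^C/n$ to the risk. ∎

A median of means of $\ell$ independent variables with standard deviation $\sigma$, formed from $\lceil8\log(1/\pi)\rceil\le\ell$ groups, has error at most $C\sigma\sqrt{\log(1/\pi)/\ell}$ with probability $1-\pi$ [20]. We take $1/\pi$ equal to $n$ times the number of quantities estimated in the round. With probability at least $1-1/n$, all estimates in step 3 then have error at most $\varepsilon_n\|T\|_2$, where
$$\varepsilon_n=L^C\sqrt{\log n/n}.$$
We choose $n_0=L^C$ so that $\varepsilon_n\le\tau_1/(108R^m\sqrt D)$ in every round.

Consider a round in which this event and $\Omega$ both hold. We claim that it adds an active channel if
$$\Delta>\big(3(2R)^m\eta+18\varepsilon_n\big)/\tau_1 .\tag{9}$$
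We may assume that $\tau_1\le1$. Then (9) gives $|\vartheta|\le2R^m\Delta$ and $\|\widehat f-f^*\|_2\le6R^m\Delta$. Take $Z$ from Lemma 4(b) and write
$$g=(f^*-\widehat f)+\vartheta^\top W+(f-f^*).$$
The last term contributes at most $(2R)^m\delta\le\tau_1\Delta/3$ to $\mathbb E[gZ]$. Hence $|\mathbb E[TZ]|\ge3c$ in one of the following three cases:

- $T=Y-\widehat f(X)$ and $c=\tau_1\Delta/9$;
- $T$ is a coordinate of $W$ and $c=\tau_1/(18R^m\sqrt D)$;
- $T=X^j_{b/p}$ with $j\in J$, and $c=\tau_1/3$.

Under $(H_{\rm ind})$ only the first case can occur, because $Z$ is orthogonal to every function of $X^J$.

In the three cases, $\|T\|_2$ is at most $1+6R^m\Delta$, $\sqrt2$ and $R$ respectively. All estimation errors for this probe are therefore at most $c$. Every test $Z'$ ranked at least as high as $Z$ then satisfies $|\mathbb E[TZ']|\ge c$. By Lemma 4(a), there are at most $V\|\mathbb E[T|X]\|_2^2/c^2$ such tests, and this is at most $M$ times the number of probes. Thus $Z$ is retained, which proves the claim.

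With probability at least $1-2k/n$, the two events hold in all rounds. In that case, either all active channels are found and the final $\Delta$ is zero, or (9) fails in some round. Since $\Delta$ is nonincreasing and at most $L^C$, its final value satisfies
$$\mathbb E\Delta^2\le L^C\Big(\sum_{\text{rounds}}\mathbb E\eta^2+\varepsilon_n^2+\frac1n\Big)\le L^C\Big(\delta^2+\frac{\log n}n\Big).$$
Lemma 5, applied to the last block, completes the proof. ∎

### Proof of Theorem 3

(i) Write $f=f^*$. For a test admissible for $J$, we have $\mathbb E[YZ]=\mathbb E[(f-f^J)Z]$. Expanding the product $Z$ shows that this number is determined to within $\varepsilon'=L^C\varepsilon$ by $C$ queries.

Start from $J=\emptyset$. As long as some admissible test has an estimate larger than $\varepsilon'$ in absolute value, add its channels to $J$. They are all active, since $\mathbb E[fZ]\ne0$, so this happens at most $k$ times. At the end, Lemma 4(b) gives $\|f-f^J\|_*\le2\varepsilon'/\tau_1$.

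By (7) and (F2), $f^J$ has coefficients in an $\ell^1$ ball of radius $L^C$. A further $L^C$ queries determine the quadratic risk to within $L^C\varepsilon$, uniformly on this ball. The minimizer of the estimated risk has squared error at most $L^C\varepsilon$, which proves (i).

For the lower bounds we use the orthogonality argument of [6]. Let $f_1,\dots,f_Q$ be orthogonal, with $|f_u(X)|\le1$ and $\|f_u\|_2\ge2L^{-C_0}$. Under $\mathbb P_u$, let $Y\in\{-1,1\}$ have conditional mean $f_u(X)$, and put $f_0=0$. For a query $\phi$,
$$\mathbb E_u\phi-\mathbb E_0\phi=\tfrac12\mathbb E\big[f_u(X)\big(\phi(X,1)-\phi(X,-1)\big)\big].$$
By Bessel's inequality, this exceeds $\varepsilon$ in absolute value for at most $\varepsilon^{-2}$ indices $u$.

Let the oracle answer $\mathbb E_0\phi$ whenever this answer is valid, and fix the internal randomness of the algorithm. After $\ell$ queries, the output is the same for all but $\ell\varepsilon^{-2}$ indices, and it is within $L^{-C_0}$ of at most one $f_u$. Averaging over the internal randomness, a success probability of $1/2$ requires $\ell\ge\varepsilon^2(Q/2-1)$.

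(ii) The products take the values $\prod_{i\in A}\xi^i_1$. They are orthogonal and bounded by one, and their norms are at least $1/(C\kappa)$ by $(N_q)$. A product of $a$ increments of distinct channels is a sum of $a!$ words. The total number of words is therefore at most $\sum_{a=0}^q\binom qa a!\le(q+1)!$.

(iii) Form $\lfloor d/k_0\rfloor$ disjoint groups of $k_0$ channels. In each group, choose coefficients with $\sum_i|c_i|=1$ and $\sum_ic_i\mu^i=0$. The combined channels $\sum_ic_iX^i$ are independent and centered, with Lipschitz constant at most one.

For each set of $m$ groups, take $2^{-m}$ times the coefficient of the word $12\cdots m$ in the log-signature of their combined channels. This function belongs to $\mathcal L_1(k)$. The coefficient is
$$\sum_{a=1}^m\frac{(-1)^{a-1}}a\sum_{w_1\cdots w_a=12\cdots m}S^{w_1}\cdots S^{w_a},$$
where the factors $w_\alpha$ are nonempty. It is bounded by $2^m$ and linear in each combined channel, so different sets of groups give orthogonal functions.

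When the combined channels move one after another, the coefficient equals the product of their increments times $\sum_a(-1)^{a-1}\binom{m-1}{a-1}/a=1/m$. Apply $(N_m)$ to $m$ fixed smooth paths that move on successive intervals, each carried by a channel with $|c_i|\ge1/k_0$ in the corresponding group. This shows that the norms are at least $L^{-C}$. The lower bound follows for $C_0$ large enough. ∎
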